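\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\sect}[1]{\stepcounter{section}\begin{center}{\bf \thesection. #1}\end{center}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\hyp}[1]{\medskip\noindent H(#1):}
\newcommand{\QED}{\hfill Q.E.D.\medskip}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\begin{center}
{\bf\large On the Optimal Chemotherapeutic Drug Dosage for a Tumor Model\\ with Small or Zero Regularization}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract}

We study a constrained optimal control problem proposed by H.-M. Yin for a reaction-diffusion system of normal, tumor and immune cells and a drug. Yin obtained an optimal dosage when the cost contains a regularization term of weight $\lambda>0$. We prove, in every space dimension and for bounded measurable diffusion coefficients, that an optimal dosage exists for each $\lambda\ge0$ whenever the constraints can be met. For $\lambda=0$ the dosages are nonnegative, possibly infinite, measures. Suppose that the switch which stops the injection vanishes at most exponentially fast. Then, for almost every feasible choice of the safety levels, the optimal values for $\lambda>0$ and $\lambda=0$ differ by $O(1/\log(1/\lambda))$. This improves to $O(\sqrt\lambda)$ for integral constraints, provided the optimal measures keep the normal cells above the switching level. Both rates are attained. If more drug always reduces the tumor, and a saturating dose is strictly safe and leaves the switch fully open, the optimal dosage is unique for small $\lambda$ and we find its leading term explicitly.

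\sect{Introduction}

Chemotherapy remains one of the main treatments for cancer. The drug damages healthy tissue and the immune system together with the tumor, so one wants to know how far a tumor can be reduced while the other cells stay at a safe level. Mathematical models turn this into an optimal control problem.

De Pillis and Radunskaya (\cite{PR}) studied the question for an ODE model of normal cells $N$, tumor cells $T$, immune cells $I$ and a drug $U$. Ansarizadeh-Singh-Richards (\cite{ASR}) added diffusion in one space dimension. In 2022 Yin (\cite{Yin}) considered the following system in $Q=\Omega\times(0,t_0)$, where $\Omega\subset\mathbb R^n$ is a bounded domain:
\begin{align}
N_t&=\nabla\cdot(d_1\nabla N)+r_1N(1-b_1N)-c_4TN-a_3(1-e^{-U})N,\label{N}\\
T_t&=\nabla\cdot(d_2\nabla T)+r_2T(1-b_2T)-c_2IT-c_3TN-a_2(1-e^{-U})T,\\
I_t&=\nabla\cdot(d_3\nabla I)+s+\frac{\rho IT}{\alpha+T}-c_1IT-k_1I-a_1(1-e^{-U})I,\label{I}\\
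U_t&=\nabla\cdot(d_4\nabla U)+vH(N-a_0)-k_2U,
\end{align}
with the initial and boundary conditions
\begin{equation}\label{bc}
(N,T,I,U)|_{t=0}=(N_0,T_0,I_0,U_0),\qquad \nabla_\nu(N,T,I,U)=0\ \text{ on }\partial\Omega\times(0,t_0).
\end{equation}
The control $v(x,t)\ge0$ is the injection rate. The switch $H$ stops the injection where $N\le a_0$. The cost is
\begin{equation}
J_\lambda(v)=\int_\Omega T(x,t_0)^2dx+\frac\lambda2\int_Qv^2\,dxdt,
\end{equation}
and the patient is protected by the constraints
\begin{equation}\label{con}
\int_QN^2\,dxdt\ge\ell_1,\qquad\int_QI^2\,dxdt\ge\ell_2.
\end{equation}
The main theorem of \cite{Yin} (Theorem 4.1 there) gives a minimizer in $L^2(Q)$ when $\lambda>0$.

More recently, Morgan-Tang-Yin (\cite{MTY}) obtained existence and a first-order condition for injection through the boundary, with a prescribed upper bound on the control. Liu-Yin (\cite{LY}) proved well-posedness for a variant with Allee effects. Optimality conditions for related state-constrained problems are given in \cite{CCM,LBH}, and existence for semilinear equations with $\lambda>0$ and no control bounds is proved in \cite{CW}.

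The term with $\lambda$ is only a regularization. The quantity of interest is the size of the tumor, and the results above say neither whether its infimum is attained nor how close the regularized dosage comes to it. The difficulty is that the kill rate $1-e^{-U}$ saturates, so for $\lambda=0$ the cost bounds no norm of $v$, not even its integral. In this respect the problem differs from those of Clason-Schiela (\cite{CS}) and Pighin-Zuazua (\cite{PZ}), where positivity leads to a finite optimal measure. The known rates for $\lambda\to0$ in \cite{vD,PW} use bounded controls, together with source conditions or structural assumptions on the adjoint state. For ODE systems, generalized minimizers and infimum gaps are studied in \cite{GS,MRV}.

This paper has two aims. The first is to remove the assumption $\lambda>0$ from Yin's theorem. We allow a class of constraints which contains (\ref{con}), constraints of the form used in \cite{MTY}, and pointwise lower bounds. For $\lambda=0$ we obtain a minimizer among nonnegative measures, and we show that infinite measures cannot be avoided in general.

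The second aim is to determine the error caused by the regularization. Let $V_\lambda$ be the optimal value, and suppose $H(y)\ge e^{-A/y}$ for $y>0$. For almost every feasible choice of $(a_0,\ell_1,\ell_2)$ we prove
\[
0\le V_\lambda-V_0\le\frac{C}{\log(1/\lambda)}\qquad\text{for small }\lambda,
\]
and $V_\lambda-V_0\le C\sqrt\lambda$ if $N>a_0$ for all optimal measures. These bounds need no source condition, second-order condition or smallness of the data. Neither rate can be improved, and the words ``almost every'' cannot be dropped from the first bound. Under further assumptions, which make the constraints inactive, we also prove uniqueness and identify the optimal dosage as a loading dose of the form $2/(t+\sqrt\lambda\,\theta_0(x))$ to leading order. To our knowledge these results are new.

The main step is a nonlinear penalization (Theorem 3.4). It reproduces the effect of any dosage, finite or not, up to an error $K\eps$ by a source of squared $L^2$ norm at most $K/\eps$. We borrow several classical devices: penalization from obstacle problems (\cite{BL}), testing a supersolution with a decreasing function of itself (\cite{Mo}), calmness of a monotone value function at almost every point (\cite{Cl}), and completing the square in a transition layer (\cite{Mod}).

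Section 2 gives existence of the state and estimates which do not depend on the dosage. Section 3 treats limits and approximations of dosages. The main results are stated and proved in Section 4, and Section 5 contains closing remarks.

\sect{Global Existence and Uniform Estimates}

We work under the following standing hypotheses.

\hyp{2.1} $\Omega$ is a bounded connected Lipschitz domain in $\mathbb R^n$, $n\ge1$. The functions $d_i(x,t)$ are measurable on $\Omega\times(0,\infty)$, and $0<A_0\le d_i\le A_1$.

\hyp{2.2} $s(x,t)$ is bounded, measurable and nonnegative. The function $H:\mathbb R\to[0,1]$ is continuous, with $H=0$ on $(-\infty,0]$ and $H=1$ on $[\delta,\infty)$ for some $\delta>0$.

\hyp{2.3} $N_0,T_0,I_0,U_0$ are nonnegative and H\"older continuous on $\bar\Omega$.

\hyp{2.4} The parameters $a_i,b_i,c_i,k_i,r_i$ $(i\ge1)$, $\alpha$ and $\rho$ are positive.

\medskip
Weak solutions have components in $L^2(0,t_0;H^1(\Omega))\cap H^1(0,t_0;H^1(\Omega)')$, with $N,T,I$ bounded and nonnegative. We write $\|\cdot\|_q$ for the norm of $L^q(Q)$. The positive constants $C,c,\gamma$ may change from line to line. They never depend on the dosage or on $\lambda$. H\"older norms refer to the Euclidean distance in $\mathbb R^{n+1}$.

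We first collect what is needed from the linear theory.

\head{Lemma 2.1.} {\it The operator $\partial_t-\nabla\cdot(d_i\nabla)$ has a Neumann Green function $\Gamma_i(x,t;\xi,\sigma)$. It is continuous for $x,\xi\in\bar\Omega$, $0\le\sigma<t\le t_0$, has integral one in $x$ and in $\xi$, and satisfies
\begin{equation}\label{gauss}
e^{-C/(t-\sigma)}\le\Gamma_i(x,t;\xi,\sigma)\le C(t-\sigma)^{-n/2}e^{-c|x-\xi|^2/(t-\sigma)}.
\end{equation}
If we set $\Gamma_i=0$ for $t\le\sigma$, then
\begin{equation}\label{pole}
\|\Gamma_i(\cdot\,;P)-\Gamma_i(\cdot\,;P')\|_1\le C|P-P'|^\gamma,\qquad P,P'\in\bar Q.
\end{equation}
A solution with a H\"older continuous initial value and a bounded source is H\"older continuous on $\bar Q$, with a norm controlled by the norms of these data.}

\head{Proof.} Near $\partial\Omega$, a volume-preserving bi-Lipschitz flattening and an even reflection turn a Neumann solution into a local solution of a uniformly parabolic equation in divergence form. Thus the De Giorgi-Nash estimates (\cite{LSU}, Chapter III) and Moser's Harnack inequality (\cite{Mo}) hold up to the boundary. The Green function and its upper bound are given in \cite{CK}.

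Put $\eta=t-\sigma$. A chain of $O(1+1/\eta)$ Harnack inequalities gives
\[
\Gamma_i(y,\sigma+\eta/2;\xi,\sigma)\le e^{C/\eta}\,\Gamma_i(x,t;\xi,\sigma),\qquad x,y\in\bar\Omega.
\]
Integration in $y$ gives the lower bound.

Let $R=|P-P'|\le1$. At times which exceed the times of both poles by $\eta$, the H\"older estimate for the adjoint equation bounds the difference in (\ref{pole}) by $C\eta^{-n}R^\gamma$. The other times contribute at most $2(R+\eta)$ to the norm. We take $\eta=R^{\gamma/(n+1)}$ and rename $\gamma$. \QED

The drug acts on the cells only through $w=e^{-U}$. Let $\mathcal W$ be the set of measurable functions $w:Q\to[0,1]$. Write $Y=(N,T,I)$, and let $F(Y,w)=(F_1,F_2,F_3)$ be the reaction terms of (\ref{N})--(\ref{I}) with $w$ in place of $e^{-U}$.

\head{Lemma 2.2.} {\it For each $w\in\mathcal W$ the three cell equations have a unique weak solution $Y[w]$, and $\|Y[w]\|_{C^\gamma(\bar Q)}\le C$. If $h=\tilde w-w$ and $Z=Y[\tilde w]-Y[w]$, then
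\begin{align}
\|Z(t)\|_{L^q(\Omega)}&\le C\int_0^t\|h(\sigma)\|_{L^q(\Omega)}d\sigma,\qquad1\le q\le\infty,\label{Lq}\\
\|Z\|_\infty&\le C\max_{i\le3}\sup_{(x,t)}\int_Q\Gamma_i(x,t;P)|h(P)|\,dP\le C\|h\|_1^{2/(n+2)}.\label{sup}
\end{align}}

\head{Proof.} The function $F$ is locally Lipschitz in $Y\in[0,\infty)^3$, uniformly in $w$, and $F_i\ge0$ when the $i$-th component vanishes. So there is a unique local nonnegative solution. Since
\[
F_1\le r_1N,\qquad F_2\le r_2T,\qquad F_3\le s+\rho I,
\]
it exists up to $t_0$ and is bounded independently of $w$. Lemma 2.1 gives the H\"older bound.

Write $Y=Y[w]$ and $\tilde Y=Y[\tilde w]$. Then $Z(0)=0$ and
\begin{equation}\label{lin}
\partial_tZ_i-\nabla\cdot(d_i\nabla Z_i)=(\mathcal AZ+h\mathcal B)_i,
\end{equation}
where
\[
\mathcal A=\int_0^1D_YF(Y+\theta Z,w)\,d\theta,\qquad\mathcal B=(a_3\tilde N,a_2\tilde T,a_1\tilde I)
\]
are bounded. Duhamel's formula and Gronwall's inequality give (\ref{Lq}) and the first part of (\ref{sup}). Splitting the integral at time $t-\eta$ bounds it by $\eta+C\eta^{-n/2}\|h\|_1$. We take $\eta=\|h\|_1^{2/(n+2)}$. \QED

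The final size of the tumor is measured by $E(w)=\int_\Omega T[w](x,t_0)^2dx$.

\head{Lemma 2.3.} {\it For $w,\tilde w\in\mathcal W$ there is a function $\Phi_{w,\tilde w}$, with $\|\Phi_{w,\tilde w}\|_{C^\gamma(\bar Q)}\le C$, such that
\begin{equation}\label{sec}
E(\tilde w)-E(w)=\int_Q\Phi_{w,\tilde w}\,(\tilde w-w),\qquad\Phi_{w,\tilde w}=a_2\tilde T(T+\tilde T)\ \text{ at }t=t_0.
\end{equation}
Moreover, for $q=2$ and $q=\infty$,
\begin{equation}\label{Phi}
\sup_t\|(\Phi_{w,\tilde w}-\Phi_{w,w})(t)\|_{L^q(\Omega)}\le C\sup_t\|Z(t)\|_{L^q(\Omega)}.
\end{equation}}

\head{Proof.} Let $p$ solve the Neumann problem
\begin{equation}\label{adj}
-\partial_tp_i-\nabla\cdot(d_i\nabla p_i)=(\mathcal A^{\top}p)_i,\qquad p(t_0)=(0,(T+\tilde T)(t_0),0),
\end{equation}
and define $\Phi_{w,\tilde w}=p\cdot\mathcal B$. By Gronwall's inequality and Lemma 2.1, $p$ is bounded in $C^\gamma(\bar Q)$. Testing (\ref{lin}) with $p$ gives (\ref{sec}). For fixed $w$, the quantities $\mathcal A$, $\mathcal B$ and $p(t_0)$ are pointwise Lipschitz functions of $\tilde Y$. Another application of Gronwall's inequality gives (\ref{Phi}). \QED

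The constants in Lemmas 2.2 and 2.3 can be chosen the same for all $t_0\le1$.

We can now define the state for a very large class of sources. The kernel $\Gamma=e^{-k_2(t-\sigma)}\Gamma_4$ also satisfies (\ref{gauss}) and (\ref{pole}). By a {\it measure} we mean a Borel measure on $\bar Q$ with values in $[0,\infty]$. An infinite point mass $\infty\,\delta_P$ is allowed. For a measure $\mu$ we set
\[
U^\mu(x,t)=\int_\Omega\Gamma(x,t;\xi,0)U_0(\xi)\,d\xi+\int_{\bar Q}\Gamma(x,t;P)\,d\mu(P)\in[0,\infty].
\]
This function is lower semicontinuous by Fatou's lemma. Put $w^\mu=e^{-U^\mu}\in\mathcal W$ and $Y^\mu=Y[w^\mu]$. If $\mu=f\,dxdt$ we write $U^f,w^f,Y^f$. For $0\le v\in L^2(Q)$, the weak solutions of (\ref{N})--(\ref{bc}) are exactly the functions $(Y^f,U^f)$ with
\begin{equation}\label{fv}
f=vH(N^f-a_0).
\end{equation}

\sect{Stability Analysis with Respect to the Dosage}

By (\ref{pole}) and a partition of unity, the map $P\mapsto\Gamma(\cdot\,;P)\in L^1(Q)$ is a uniform limit of finite sums $\sum_k\chi_k(P)\Gamma(\cdot\,;P_k)$ with continuous $\chi_k$. Hence
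\begin{equation}\label{weak}
\mu_j\to\mu\ \text{ weakly as finite measures on }\bar Q\quad\Longrightarrow\quad U^{\mu_j}\to U^\mu\ \text{ in }L^1(Q).
\end{equation}
Our first result gives compactness without any bound on the masses.

\head{Theorem 3.1.} {\it Let $\mu_j$ be concentrated on $\{N^{\mu_j}\ge a^{(j)}\}$, where $a^{(j)}\to a$. There is a measure $\mu$, concentrated on $\{N^\mu\ge a\}$, such that along a subsequence $w^{\mu_j}\to w^\mu$ in $L^1(Q)$ and $Y^{\mu_j}\to Y^\mu$ uniformly.}

\head{Proof.} Let $M_j(t)=\mu_j(\bar\Omega\times[0,t])$. We may assume that $M_j(t)$ converges in $[0,\infty]$ for every rational $t\in(0,t_0)$. Let $\tau$ be the supremum of those $t$ for which the limit is finite, with $\tau=0$ if there are none. By a diagonal argument, a subsequence converges vaguely on $\bar\Omega\times[0,\tau)$ to a Radon measure $\mu'$.

The values of $U^\mu$ up to time $t$ depend only on the part of $\mu$ before $t$. So (\ref{weak}), used with a cutoff in time, gives $U^{\mu_j}\to U^{\mu'}$ in $L^1(\Omega\times(0,t))$ for each $t<\tau$. For $t>\tau$ we choose a rational $t'\in(\tau,t)$ and obtain from (\ref{gauss})
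\[
U^{\mu_j}(x,t)\ge e^{-C/(t-t')}M_j(t')\to\infty .
\]
Thus $w^{\mu_j}\to w:=w^{\mu'}\mathbf 1_{\{t<\tau\}}$ in $L^1(Q)$, and $Y^{\mu_j}\to Y[w]$ uniformly by (\ref{sup}). A compact subset of $\{N[w]<a\}$ has $\mu_j$-measure zero for large $j$. Therefore $\mu'$ is concentrated on $\{N[w]\ge a\}$.

If $\tau=t_0$, we take $\mu=\mu'$. If $\tau<t_0$, each slab $\{|t-\tau|<\eta\}$ has positive $\mu_j$-measure for large $j$, and so contains a point where $N^{\mu_j}\ge a^{(j)}$. By compactness there is $x^*\in\bar\Omega$ with $N[w](x^*,\tau)\ge a$. Then $\mu=\mu'+\infty\,\delta_{(x^*,\tau)}$ satisfies $w^\mu=w$ a.e. \QED

Next we approximate a measure by a bounded source which respects the switch.

\head{Theorem 3.2.} {\it Let $\mu$ be concentrated on $\{N^\mu\ge a\}$, and let $0<\eta\le1$. There is a function $f$ such that
\[
0\le f\le e^{C/\eta},\qquad\|w^f-w^\mu\|_1+\|Y^f-Y^\mu\|_\infty\le\eta,\qquad f=0\ \text{ where }N^f<a-\eta .
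\]
The constant $C$ does not depend on $\mu$, $a$ or $\eta$.}

\head{Proof.} It suffices to prove this with $C\eta$ in place of $\eta$ in the last two statements. Let $\Gamma\ge e^{-C_0/(t-\sigma)}$ for $t>\sigma$, and put $M=\eta^{-1}e^{C_0/\eta}$ and $S=\{N^\mu\ge a\}$.

We first replace $\mu$ by a measure $\tilde\mu$ on $S$ of mass at most $2M$. If $\mu(\bar Q)\le M$, let $\tilde\mu=\mu$. Otherwise let
\[
\tau=\inf\{t:\mu(\bar\Omega\times[0,t])>M\}.
\]
The mass of $\{t<\tau\}$ is at most $M$, and each slab $\{\tau\le t\le\tau+\eta'\}$, $\eta'>0$, has positive mass. So the compact set $S$ contains a point $(x^*,\tau)$. We put
\[
\tilde\mu=\mu|_{\{t<\tau\}}+M\delta_{(x^*,\tau)}.
\]
Then $U^{\tilde\mu}=U^\mu$ for $t\le\tau$. For $t\ge\tau+2\eta$ both functions are at least $Me^{-C_0/\eta}=1/\eta$. In either case,
\begin{equation}\label{trunc}
\int_0^{t_0}\|w^{\tilde\mu}-w^\mu\|_{L^\infty(\Omega)}dt\le2\eta+t_0e^{-1/\eta}\le C\eta .
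\end{equation}

Now we spread out $\tilde\mu$. For $R\le1$ and $P\in\bar Q$, the set $D_P=\{P'\in Q:|P'-P|<R\}$ has volume at least $cR^{n+1}$. Let
\[
f=\int_S|D_P|^{-1}\mathbf 1_{D_P}\,d\tilde\mu(P).
\]
Then $f\le CMR^{-n-1}$, and $\|U^f-U^{\tilde\mu}\|_1\le CMR^\gamma$ by (\ref{pole}). We choose $R$ so that $MR^\gamma=\eta^{(n+2)/2}$. This gives $f\le e^{C/\eta}$. From (\ref{Lq}), (\ref{sup}) and (\ref{trunc}) we get
\[
\|w^f-w^\mu\|_1+\|Y^f-Y^\mu\|_\infty\le C\eta.
\]
Finally, a point where $f\ne0$ lies within distance $R$ of $S$. At such a point $N^f\ge a-CR^\gamma-C\eta\ge a-C\eta$. \QED

If the source may be placed anywhere, a much cheaper approximation is possible. It rests on the following estimate.

\head{Lemma 3.3.} {\it Let $0\le f\in L^\infty(Q)$, $U=U^f$ and $z=e^{-U/2}$. If $\psi$ is positive and Lipschitz on $\bar Q$ and $0\le t_1<t_2\le t_0$, then
\begin{equation}\label{dose}
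\int_{t_1}^{t_2}\!\!\int_\Omega\psi fz\le2\int_\Omega(\psi z)(x,t_1)\,dx+\int_{t_1}^{t_2}\!\!\int_\Omega\Big(2\psi_t+\frac{A_1|\nabla\psi|^2}{2\psi}+k_2U\psi\Big)z .
\end{equation}
In particular, $\int_Qfz\le K:=(2+k_2t_0)|\Omega|$.}

\head{Proof.} We test $U_t-\nabla\cdot(d_4\nabla U)+k_2U=f$ with $\psi z$. The time derivative gives $-2\frac{d}{dt}\int_\Omega\psi z+2\int_\Omega\psi_tz$. The diffusion term satisfies
\[
d_4\nabla U\cdot\nabla(\psi z)=d_4z\Big(\nabla U\cdot\nabla\psi-\frac\psi2|\nabla U|^2\Big)\le\frac{A_1|\nabla\psi|^2}{2\psi}z .
\]
Integration in time gives (\ref{dose}). For the last statement we take $\psi=1$ and use $Uz\le1$. \QED

\head{Theorem 3.4.} {\it For every measure $\mu$ and every $0<\eps\le1/2$ there is a function $f$, with $0\le f\le1/\eps$, such that
\begin{equation}\label{pen}
w^f\ge w^\mu\ \text{ a.e.},\qquad\|w^f-w^\mu\|_1\le K\eps,\qquad\|f\|_2^2\le\frac K\eps,
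\end{equation}
and
\begin{equation}\label{pensup}
\|Y^f-Y^\mu\|_\infty\le C\eps\log(1/\eps).
\end{equation}}

\head{Proof.} Suppose first that $\mu=g\,dxdt$ with $g$ bounded. We solve
\begin{equation}\label{fix}
f=\frac1\eps\sqrt{(w^f-w^g)_+}\,.
\end{equation}
The right side maps the set $\{0\le f\le1/\eps\}\subset L^2(Q)$ into itself. By (\ref{weak}) this map is continuous and has compact range. So Schauder's theorem gives a solution.

On the set $\{U^f>U^g\}$ we have $f=0\le g$. Testing the equation for $U^f-U^g$ with its positive part shows that $U^f\le U^g$. Since $\eps f\le z=e^{-U^f/2}$, we obtain
\begin{equation}\label{key}
0\le w^f-w^g=\eps^2f^2\le\eps fz .
\end{equation}
Lemma 3.3 now gives (\ref{pen}).

To prove (\ref{pensup}), fix $(x,t)\in Q$. For $k=0,1,\dots$ put
\[
R_k=2^{-k}\sqrt t,\qquad\psi_k(\xi)=R_k^{-n}e^{-|x-\xi|/R_k},\qquad S_k=\Omega\times(t-R_k^2,\,t-R_{k+1}^2).
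\]
On $S_k$ we have $\Gamma_i(x,t;\cdot)\le C\psi_k$ by (\ref{gauss}). Also $\int_\Omega\psi_k\le C$ and $|\nabla\psi_k|\le\psi_k/R_k$, so (\ref{dose}) gives $\int_{S_k}\psi_kfz\le C$. From (\ref{key}) and $w^f-w^g\le1$ we conclude that
\[
\int_Q\Gamma_i(x,t;P)(w^f-w^g)(P)\,dP\le\sum_{k\ge0}\min\{C\eps,R_k^2\}\le C\eps\log(1/\eps).
\]
Now (\ref{pensup}) follows from (\ref{sup}).

For a general $\mu$, Theorem 3.2 with $a=0$ gives bounded $g_j\ge0$ with $w^{g_j}\to w^\mu$ in $L^1(Q)$. A subsequence of the corresponding solutions $f_j$ of (\ref{fix}) converges weakly in $L^2(Q)$ to some $f$. All the inequalities pass to the limit by (\ref{weak}), (\ref{sup}) and the weak lower semicontinuity of the norm. \QED

\sect{The Optimal Drug Dosage for $\lambda\ge0$}

We consider constraints of the form
\begin{equation}\label{G}
G_j(Y)\ge\ell_j,\qquad j=1,\dots,m.
\end{equation}

\hyp{4.1} Each $G_j$ is Lipschitz on $\{Y[w]:w\in\mathcal W\}$ with respect to the maximum norm.

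\medskip
We call the constraints {\it of integral type} if the $G_j$ are also Lipschitz with respect to $\sup_t\|Y(t)\|_{L^1(\Omega)}$. This is the case for (\ref{con}), and for the functionals $\min_t\int_\Omega N\,dx$ and $\min_t\int_\Omega I\,dx$ used in \cite{MTY}. The pointwise functionals $\min_{\bar Q}N$ and $\min_{\bar Q}I$ satisfy H(4.1).

We collect all thresholds in the {\it level} $\ell=(a_0,\ell_1,\dots,\ell_m)\in\mathbb R^{m+1}$, and write $\e=(1,\dots,1)$. An {\it admissible dosage} is a function $0\le v\in L^2(Q)$ together with a weak solution of (\ref{N})--(\ref{bc}) which satisfies (\ref{G}). Thus we do not need uniqueness of the state for unbounded $v$. An {\it admissible measure} is a measure $\mu$ which is concentrated on $\{N^\mu\ge a_0\}$ and for which $Y^\mu$ satisfies (\ref{G}).

\head{Optimal Control Problem:} {\it Find minimizers for
\begin{align*}
V_\lambda(\ell)&=\inf\{J_\lambda(v):v\text{ is an admissible dosage}\},\qquad\lambda>0,\\
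V_0(\ell)&=\inf\{E(w^\mu):\mu\text{ is an admissible measure}\}.
\end{align*}}
As usual, $\inf\emptyset=\infty$. By (\ref{fv}), each admissible dosage defines an admissible measure. So if $v_\lambda$ is optimal for $\lambda>0$, with drug concentration $U_\lambda$ and $w_\lambda=e^{-U_\lambda}$, then
\begin{equation}\label{split}
V_\lambda(\ell)-V_0(\ell)=\big[E(w_\lambda)-V_0(\ell)\big]+\frac\lambda2\|v_\lambda\|_2^2
\end{equation}
is a sum of two nonnegative terms. A bound for it controls both the excess tumor and the size of the dosage.

We call $\ell$ {\it regular} if $V_0(\ell)<\infty$ and $V_0(\ell+\omega\e)=V_0(\ell)+O(|\omega|)$ as $\omega\to0$. For the rates we need a mild condition on the switch.

\hyp{4.2} There is $A>0$ such that $H(y)\ge e^{-A/y}$ for all $y>0$.

\medskip
This holds if $H$ is positive on $(0,\infty)$ and vanishes to finite order at $0$. It also holds for the usual $C^\infty$ step function. Our main theorem is the following.

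\head{Theorem 4.1.} {\it Assume H(2.1)--H(2.4) and H(4.1).

(a) For every $\lambda\ge0$ and every level $\ell$ with $V_\lambda(\ell)<\infty$, the infimum $V_\lambda(\ell)$ is attained.

(b) Almost every level $\ell$ with $V_0(\ell)<\infty$ is regular.

\noindent Assume in addition H(4.2), and let $\ell$ be regular.

(c) Admissible dosages exist, and for small $\lambda>0$,
\[
0\le V_\lambda(\ell)-V_0(\ell)\le\frac C{\log(1/\lambda)}.
\]
Every sequence of optimal dosages with $\lambda\to0$ has a subsequence whose states $(N,T,I)$ converge uniformly to the state of an optimal measure.

(d) Suppose that $\min_{\bar Q}N^\mu>a_0$ for every optimal measure $\mu$. Then for small $\lambda>0$,
\[
V_\lambda(\ell)-V_0(\ell)\le
\begin{cases}
C\sqrt\lambda&\text{for constraints of integral type},\\
C\sqrt{\lambda\log(1/\lambda)}&\text{in general}.
\end{cases}
\]
The constants in (c) and (d) may depend on $\ell$.}

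\head{Proof.} (a) For $\lambda=0$ we apply Theorem 3.1 to a minimizing sequence. The same theorem shows that $V_0$ is lower semicontinuous in $\ell$.

For $\lambda>0$ a minimizing sequence $v_j$ is bounded in $L^2(Q)$, and so are the sources $f_j=v_jH(N^{f_j}-a_0)$. Along a subsequence they converge weakly to $v\ge0$ and $f\ge0$. By (\ref{weak}) and (\ref{sup}), $Y^{f_j}\to Y^f$ uniformly. Hence (\ref{fv}) and (\ref{G}) hold in the limit, and $v$ is optimal by weak lower semicontinuity.

(b) The function $V_0$ is nondecreasing on each line parallel to $\e$. So regularity can be tested with $\omega=\pm2^{-k}$, and the regular levels form a Borel set. On each such line, $V_0$ is differentiable at almost every point where it is finite. Fubini's theorem gives (b).

(c) Let $\omega>0$ be small, and let $\mu$ be optimal at the level $\ell+\omega\e$. Let $L$ be a common Lipschitz constant of the $G_j$. We apply Theorem 3.2 with $a=a_0+\omega$ and $\eta=\omega/(2+L)$. The resulting state $Y^f$ satisfies (\ref{G}) at the level $\ell$, and $N^f\ge a_0+\omega/2$ wherever $f\neq0$. Define
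\[
v=f/H(N^f-a_0)\ \text{ where }f\ne0,\qquad v=0\ \text{ elsewhere}.
\]
This is an admissible dosage. By H(4.2), $v\le e^{C_1/\omega}$ for a constant $C_1$. Therefore
\[
V_\lambda(\ell)\le V_0(\ell+\omega\e)+C\omega+C\lambda e^{2C_1/\omega}.
\]
We choose $\omega=4C_1/\log(1/\lambda)$, so that the last term is $C\sqrt\lambda$. The estimate follows from the regularity of $\ell$. The convergence follows from Theorem 3.1 and (\ref{split}).

(d) There is $\eta_0>0$ such that $N^\mu\ge a_0+2\eta_0$ for all optimal measures at all levels $\ell+\omega\e$ with $\omega\ge0$ small. Otherwise Theorem 3.1 and the regularity of $\ell$ would produce an optimal measure at the level $\ell$ with $\min N^\mu\le a_0$.

Let $\eps$ be small. Put $\omega=C_2\eps$ for constraints of integral type, and $\omega=C_2\eps\log(1/\eps)$ in general. Let $\mu$ be optimal at $\ell+\omega\e$, and take $f$ from Theorem 3.4. If $C_2$ is large enough, $Y^f$ satisfies (\ref{G}) at the level $\ell$. This follows from (\ref{pen}) and (\ref{Lq}) in the first case, and from (\ref{pensup}) in the second.

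By (\ref{pensup}) we also have $N^f\ge a_0+\eta_0$. So $v=f/H(N^f-a_0)$ is admissible and $v\le Cf$. From (\ref{sec}) and (\ref{pen}),
\[
V_\lambda(\ell)\le V_0(\ell+\omega\e)+C\eps+C\lambda/\eps\le V_0(\ell)+C\omega+C\lambda/\eps .
\]
We take $\eps=\sqrt\lambda$ in the first case and $\eps=\sqrt{\lambda/\log(1/\lambda)}$ in the second. \QED

The next result shows that infinite measures are needed for $\lambda=0$.

\head{Theorem 4.2.} {\it Consider the constraints (\ref{con}). Let $\ell$ be regular and $T_0\not\equiv0$. If $\mu$ is an optimal measure and $\max_xN^\mu(x,t_0)>a_0$, then $U^\mu=\infty$ a.e.\ in $\Omega\times(t_0-\eta,t_0)$ for some $\eta>0$. In particular $\mu(\bar Q)=\infty$.

Consequently, if H(4.2) and the hypothesis of Theorem 4.1(d) also hold, then $J_0$ has no minimizer among the admissible dosages.}

\head{Proof.} Let $w=w^\mu$ and choose $x^*$ with $N^\mu(x^*,t_0)>a_0$. For small $\eta>0$ put
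\[
\tilde\mu=\mu|_{\{t<t_0-\eta\}}+\infty\,\delta_{(x^*,t_0-\eta)},\qquad\beta=\int_{t_0-\eta}^{t_0}\!\int_\Omega w .
\]
Then $\tilde w=w^{\tilde\mu}$ equals $w$ before the time $t_0-\eta$ and vanishes afterwards. By (\ref{Lq}), the two states agree up to that time, and the integrals in (\ref{con}) change by at most $C\eta\beta$. So $\tilde\mu$ is admissible at the level $\ell-C\eta\beta\,\e$.

Since $F_2\ge-CT$, (\ref{gauss}) gives $T(\cdot,t_0)\ge c$ for all states. By Lemma 2.3, $\Phi_{w,\tilde w}\ge c$ for $t\ge t_0-\eta$, with $c$ independent of small $\eta$. The regularity of $\ell$ and (\ref{sec}) now give
\[
V_0(\ell)-C\eta\beta\le E(\tilde w)\le V_0(\ell)-c\beta .
\]
For small $\eta$ this forces $\beta=0$. A finite measure has $U^\mu\in L^1(Q)$, so $\mu$ is infinite.

By Theorem 4.1(c), the infimum of $J_0$ over the admissible dosages is $V_0(\ell)$. A minimizer would therefore define a finite optimal measure, which is impossible. \QED

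We turn to the sharpness of the rates. We use the following hypothesis, which says that more drug always reduces the final tumor.

\hyp{4.3} There is $\phi_0>0$ such that $\Phi_{w,\tilde w}\ge\phi_0$ for all $w,\tilde w\in\mathcal W$.

\head{Lemma 4.3.} {\it Let $\min T_0>0$. Then H(4.3) holds with $\phi_0=a_2\min T_0^2$ if $t_0$ is small. For any fixed $t_0$, it holds with some $\phi_0$ if $c_2+c_3$ is small.}

\head{Proof.} For $t_0\le1$, Lemmas 2.2 and 2.3 give $\Phi_{w,\tilde w}(x,t)\ge2a_2T_0(x)^2-Ct_0^\gamma$. This proves the first claim.

For the second, all constants are uniform for $c_2,c_3\le1$. In (\ref{adj}), the components $p_1$ and $p_3$ have zero final values, and $p_2$ enters their equations with coefficients of size $O(c_2+c_3)$. Hence $|p_1|+|p_3|\le C(c_2+c_3)$. Since $T,\tilde T\ge c$ on $\bar Q$, the comparison principle gives $p_2\ge c-C(c_2+c_3)$. The claim follows from $\Phi_{w,\tilde w}=p\cdot\mathcal B$. \QED

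\head{Remark 4.1.} Theorem 4.1(c) can fail at an exceptional level. Assume H(4.3), let $N_0\equiv a_0>1/b_1$, and take $\ell_1=\ell_2=0$ in (\ref{con}). Every state has $N<a_0$ for $t>0$, so no dosage delivers any drug. On the other hand $\infty\,\delta_{(x^*,0)}$ is an admissible measure. Thus $V_\lambda(\ell)-V_0(\ell)$ is a positive constant for $\lambda>0$.

\medskip
Let $\bar Y=(\bar N,\bar T,\bar I)=Y[0]$ be the state under a saturating dose. Under H(4.3) we define
\[
\phi(x)=\Phi_{0,0}(x,0),\qquad\theta_0(x)=\sqrt{2e^{U_0(x)}/\phi(x)},\qquad\kappa=2\int_\Omega\sqrt{2\phi}\;e^{-U_0/2}dx .
\]

\head{Theorem 4.4.} {\it Assume H(4.1)--H(4.3), $\max N_0>a_0$, and $G_j(\bar Y)>\ell_j$ for all $j$. Then $\ell$ is regular and $V_0(\ell)=E(0)$. Let $v_\lambda$ be optimal dosages.

(a) If $\min N_0<a_0$, then for small $\lambda$,
\[
\frac c{\log(1/\lambda)}\le E(w_\lambda)-V_0(\ell)\le V_\lambda(\ell)-V_0(\ell)\le\frac C{\log(1/\lambda)}.
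\]

(b) If $\min_{\bar Q}\bar N>a_0+\delta$, then $v_\lambda$ is unique for small $\lambda$. As $\lambda\to0$,
\[
V_\lambda(\ell)-V_0(\ell)=(\kappa+o(1))\sqrt\lambda,\qquad\|v_\lambda\|_2^2=\frac{\kappa+o(1)}{\sqrt\lambda},
\]
and
\[
\Big\|v_\lambda-\frac2{t+\sqrt\lambda\,\theta_0(x)}\Big\|_2=o(\|v_\lambda\|_2).
\]}

\head{Proof.} By (\ref{sec}) and H(4.3),
\begin{equation}\label{grow}
E(w)\ge E(0)+\phi_0\|w\|_1,\qquad w\in\mathcal W.
\end{equation}
If $N_0(x^*)>a_0$, the measure $\infty\,\delta_{(x^*,0)}$ gives $w=0$ and is admissible at all levels near $\ell$. So $V_0=E(0)$ near $\ell$, and $\ell$ is regular. Theorem 4.1(c) and (\ref{grow}) give $\|w_\lambda\|_1\to0$.

(a) Only the first inequality is left. By Lemma 2.2 there are a ball $B_{2R}\subset\Omega$ and a time $t_1>0$ such that every state has $N<a_0$ in $B_{2R}\times[0,t_1]$. No drug is delivered there. By (\ref{split}), the total amount delivered is at most $C\lambda^{-1/2}$. Hence (\ref{gauss}) gives, for some $c'>0$,
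\[
U_\lambda(x,t)\le C+C\lambda^{-1/2}e^{-c'/t},\qquad x\in B_R,\ t\le t_1 .
\]
Thus $w_\lambda\ge c$ for $x\in B_R$ and $t\le2c'/\log(1/\lambda)$. Now we use (\ref{grow}).

(b) If $\|w^f\|_1$ is small, then by (\ref{sup}) the constraints hold and $H(N^f-a_0)=1$. In that case $v=f$ is admissible. Also $\Phi_{0,w}\to\Phi_{0,0}$ uniformly as $\|w\|_1\to0$, by (\ref{Phi}) and (\ref{sup}).

{\it Step 1: upper bound.} Choose a positive $\psi\in C^1(\bar Q)$ with $\psi^2>2\Phi_{0,0}$ on $\bar Q$. As for (\ref{fix}), there is a solution of $f=\lambda^{-1/2}\psi e^{-U^f/2}$. By (\ref{dose}),
\[
\lambda^{-1/2}\int_Q\psi^2w^f\le2\int_\Omega\psi(x,0)e^{-U_0/2}dx+C_\psi\int_Q(1+U^f)e^{-U^f/2}.
\]
The right side is bounded, so $\|w^f\|_1\to0$. Then $U^f\to\infty$ in measure, and the last integral tends to zero. For small $\lambda$ we obtain
\[
V_\lambda(\ell)-E(0)\le\int_Q\Big(\Phi_{0,w^f}+\frac{\psi^2}2\Big)w^f\le\int_Q\psi^2w^f\le\sqrt\lambda\Big(2\int_\Omega\psi(x,0)e^{-U_0/2}dx+o(1)\Big).
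\]
Letting $\psi\to\sqrt{2\Phi_{0,0}}$ uniformly gives $\limsup\lambda^{-1/2}(V_\lambda(\ell)-E(0))\le\kappa$.

{\it Step 2: lower bound and profile.} Put $t=\sqrt\lambda\,\theta$ and
\[
u_\lambda(x,\theta)=\sqrt\lambda\,v_\lambda(x,t),\qquad W_\lambda(x,\theta)=U_\lambda(x,t).
\]
Then
\begin{equation}\label{scaled}
\frac{V_\lambda(\ell)-E(0)}{\sqrt\lambda}=\int_0^{t_0/\sqrt\lambda}\!\!\int_\Omega\Big(\Phi_{0,w_\lambda}(x,\sqrt\lambda\,\theta)\,e^{-W_\lambda}+\frac12u_\lambda^2\Big)dxd\theta .
\end{equation}
We extend $u_\lambda$ by zero. By Step 1, every sequence $\lambda\to0$ has a subsequence along which $u_\lambda$ converges weakly in $L^2(\Omega\times(0,\infty))$ to some $u\ge0$. We have
\[
\partial_\theta W_\lambda=\sqrt\lambda\,\big[\nabla\cdot(d_4\nabla W_\lambda)-k_2W_\lambda\big]+u_\lambda .
\]
The energy estimate bounds $W_\lambda$ and $\lambda^{1/4}\nabla W_\lambda$ in $L^2(\Omega\times(0,R))$ for each $R$. Passing to the limit in the weak formulation, we see that $W_\lambda$ converges weakly there to $W=U_0+\int_0^\theta u\,d\theta'$.

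The coefficient of $e^{-W_\lambda}$ in (\ref{scaled}) is positive and tends to $\phi$ uniformly on $\Omega\times(0,R)$. By convexity, and then letting $R\to\infty$, the lower limits of the two terms in (\ref{scaled}) are at least $\iint\phi e^{-W}$ and $\frac12\iint u^2$. These integrals are over $\Omega\times(0,\infty)$. The first is finite and $W$ is nondecreasing in $\theta$, so $W\to\infty$ as $\theta\to\infty$ for a.e.\ $x$. Since $u=W_\theta$, completing the square gives
\[
\iint\Big(\phi e^{-W}+\frac12u^2\Big)=\kappa+\frac12\iint\big(W_\theta-\sqrt{2\phi}\,e^{-W/2}\big)^2 .
\]
By Step 1, (\ref{scaled}) tends to $\kappa$ and $W_\theta=\sqrt{2\phi}\,e^{-W/2}$. Solving this equation, we find
\[
u=\frac2{\theta+\theta_0(x)},\qquad\iint u^2=\kappa .
\]
The sum of the two terms in (\ref{scaled}) converges to the sum of their lower bounds, so each term converges. Hence $u_\lambda\to u$ strongly. The limit does not depend on the subsequence. Returning to the variable $t$ gives the three formulas.

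{\it Step 3: uniqueness.} Let $v_1,v_2$ be optimal for the same small $\lambda$, with $w_i=w^{v_i}$. Put $v=(v_1+v_2)/2$. Then $w=w^v=\sqrt{w_1w_2}$ is small in $L^1(Q)$, so $v$ is admissible. With $g=\sqrt{w_1}-\sqrt{w_2}$ we have
\[
w_1+w_2-2w=g^2,\qquad|w_i-w|=\sqrt{w_i}\,|g| .
\]
By (\ref{sec}), (\ref{Phi}) and (\ref{Lq}) with $q=2$,
\[
E(w_i)-E(w)\ge\int_Q\Phi_{w,w}(w_i-w)-C\Big(\int_0^{t_0}\|w_i-w\|_{L^2(\Omega)}dt\Big)^2 .
\]
We add these inequalities and use the Cauchy-Schwarz inequality:
\begin{equation}\label{conv}
E(w_1)+E(w_2)-2E(w)\ge\Big(\phi_0-C\sum_{i=1}^2\int_0^{t_0}\|w_i\|_{L^\infty(\Omega)}dt\Big)\|g\|_2^2 .
\end{equation}

For any choice of optimal dosages, $U_\lambda\to\infty$ in measure. So for each $t>0$ the amount of drug delivered before $t/2$ tends to infinity. By (\ref{gauss}), $\|w_\lambda(t)\|_{L^\infty(\Omega)}\to0$. By dominated convergence, the right side of (\ref{conv}) is nonnegative for small $\lambda$. Therefore
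\[
0\ge J_\lambda(v_1)+J_\lambda(v_2)-2J_\lambda(v)\ge\frac\lambda4\|v_1-v_2\|_2^2,
\]
and $v_1=v_2$. \QED

For a short treatment of a tissue which starts with the switch fully open, no level has to be excluded.

\head{Theorem 4.5.} {\it Consider the constraints (\ref{con}). Let $a_0>0$, $\min N_0>a_0+\delta$, $\min T_0>0$ and $\min I_0>0$. There is $t_*>0$, independent of $\lambda,\ell_1,\ell_2$, such that the following holds for $t_0\le t_*$.

(a) Whenever $V_0(\ell)<\infty$ and $0<\lambda\le1/4$, we have $V_\lambda(\ell)-V_0(\ell)\le C\sqrt\lambda$, with $C$ independent of $\ell_1$ and $\ell_2$.

(b) If $\bar Y$ satisfies (\ref{con}), the optimal dosage is unique for every $\lambda>0$.}

\head{Proof.} For small $t_0$, Lemma 2.2 gives $N\ge a_0+\delta$ and $I\ge c$ for all states. In particular $H(N-a_0)=1$.

We claim that both integrals in (\ref{con}) are nondecreasing in $w$. Let $p$ solve (\ref{adj}) with final value zero and the additional source $(N+\tilde N,0,0)$. Testing (\ref{lin}) with $p$ gives
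\[
\int_Q(\tilde N^2-N^2)=\int_Q(p\cdot\mathcal B)(\tilde w-w).
\]
Gronwall's inequality gives $|p|\le C(t_0-t)$. Duhamel's formula then gives
\[
p_1\ge c(t_0-t)-C(t_0-t)^2,\qquad|p_2|+|p_3|\le C(t_0-t)^2 .
\]
So $p\cdot\mathcal B\ge0$ for small $t_0$. The source $(0,0,I+\tilde I)$ is treated in the same way. This proves the claim.

For (a), we apply Theorem 3.4 with $\eps=\sqrt\lambda$ to an optimal measure $\mu$ at the level $\ell$ itself. Since $w^f\ge w^\mu$, the dosage $v=f$ is admissible. The bound follows from (\ref{pen}) and (\ref{sec}).

In (b), the claim shows that every $0\le v\in L^2(Q)$ is admissible. By Lemma 4.3, the bracket in (\ref{conv}) is at least $a_2\min T_0^2-2Ct_0$, which is positive for small $t_0$. So Step 3 of the preceding proof applies for every $\lambda>0$. \QED

\sect{Conclusion}

We extended the existence of an optimal drug dosage from $\lambda>0$ to $\lambda\ge0$, using measures when $\lambda=0$. Under H(4.2), and at almost every feasible level, the regularized dosages approach the smallest attainable tumor at least at the rate $1/\log(1/\lambda)$. For integral constraints the rate is $\sqrt\lambda$ if the optimal measures keep the normal cells above the switching level. Theorem 4.4 shows that both rates occur. The slow rate appears when the drug can reach part of the tumor only by diffusion.

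The infinite dose in Theorem 4.2 is not a clinical recommendation. It shows that the time-integrated constraints (\ref{con}) do not by themselves limit the amount of drug. We do not know whether the logarithmic factor in Theorem 4.1(d) is needed for pointwise constraints, and we have not proved uniqueness when the constraints restrict the dosage.

\end{document}
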